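# A short proof that splines are limits of stationary Gaussian interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golubev and Krymova showed that the best interpolation of a stationary Gaussian process with spectral density $C/(\omega^{2m}+\alpha^{2m})$, observed at $n\ge m$ distinct points, tends to spline interpolation as $\alpha\to0$. We give a short self-contained proof. Because the density increases as $\alpha$ decreases, one application of Pythagoras' theorem yields the convergence of both the weights and the error. The same argument covers noisy data. The formula for the limiting error in their conference paper omits a term; we give a counterexample and prove the corrected formula.

## 1. Introduction

Suppose that a function $f$ on $\mathbb R$ is to be reconstructed from its values $Y_k=f(X_k)$, $k=1,\dots,n$. The main result of Golubev and Krymova [4, Theorem 1] relates two ways of doing this. If $f$ is modelled as a stationary Gaussian process with spectral density

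$$F_\alpha(\omega)=\frac{C}{\omega^{2m}+\alpha^{2m}},\qquad C,\alpha>0,\quad m=1,2,\dots,$$

and there are $n\ge m$ distinct nodes, then the best interpolation tends to a spline of degree $2m-1$ as $\alpha\to0$. The paper [4] states this without proof; the journal treatment is [5].

The link between splines and Gaussian processes goes back to Kimeldorf and Wahba [6]. The limit $\alpha\to0$ is a *flat limit* in the sense of Driscoll and Fornberg [3]. For kernels of finite smoothness, it has been studied through the expansion of the kernel at the origin [10], through constrained quadratic optimization [7], and through the spectral asymptotics of kernel matrices [1, 2]. These papers treat wider classes of kernels, in several variables.

The difficulty is that the expansion of the covariance contains $m$ terms that diverge at different rates, from $\alpha^{1-2m}$ to $\alpha^{-1}$. Our goal is a proof in which these terms never appear. We use only that $F_\alpha$ increases to $C\omega^{-2m}$. This bounds the change in the weights by the change in the error, see (8), so it suffices to know that a bounded monotone function has a limit. No kernel expansion, matrix asymptotics, subsequence argument or spline theory is needed.

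The ingredients are classical. The spectral form of the error is standard in prediction theory and kernel interpolation [11]. Lemma 1 is the known generalized covariance of Matheron [8], and we reprove it. The device behind (8) is familiar from the theory of monotone operators and quadratic forms, see [9]. Our contribution is their combination into a short proof. The variational approach of [7] appears to be the closest earlier work. We did not have the full texts of [5, 7, 10], so we cannot compare with them line by line or exclude an overlap.

## 2. Limit of the best interpolation

Let $f$ be a centered Gaussian process with

$$\mathbf E f(s)f(t)=\int_{-\infty}^{\infty}e^{2\pi i\omega(s-t)}F_\alpha(\omega)\,d\omega .$$

Any other normalization of the Fourier transform only rescales $C$ and $\alpha$. The best interpolation is $\sum_kK_\alpha(x,X_k)Y_k$, with weights determined by

$$\mathbf E\Big[f(x)-\sum_{k=1}^nK_\alpha(x,X_k)f(X_k)\Big]f(X_s)=0,\qquad s=1,\dots,n. \tag{1}$$

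Denote its mean square error by $\sigma_\alpha^2(x)$. As in [4], form the divided differences

$$d_s^{(0)}[t]=|X_s-t|^{2m-1},\qquad d_s^{(j+1)}[t]=\frac{d_{s+1}^{(j)}[t]-d_s^{(j)}[t]}{X_{s+j+1}-X_s}. \tag{2}$$

Finally, put

$$\kappa=(2\pi)^{2m}C,\qquad c=\frac{(-1)^m\kappa}{2\,(2m-1)!}.$$

**Theorem 1** *Let $X_1,\dots,X_n$ be distinct, $n\ge m$ and $x\in\mathbb R$. As $\alpha\downarrow0$, the weights $K_\alpha(x,X_k)$ converge to the unique solution $K_0(x,X_k)$ of the system*

$$\sum_{k=1}^nK_0(x,X_k)\,d_s^{(m)}[X_k]=d_s^{(m)}[x],\qquad s=1,\dots,n-m, \tag{3}$$

$$\sum_{k=1}^nK_0(x,X_k)\,X_k^p=x^p,\qquad p=0,\dots,m-1. \tag{4}$$

*The error $\sigma_\alpha^2(x)$ increases to*

$$\sigma_0^2(x)=c\sum_{j,k=1}^nK_0(x,X_j)K_0(x,X_k)|X_j-X_k|^{2m-1}-2c\sum_{k=1}^nK_0(x,X_k)|x-X_k|^{2m-1}. \tag{5}$$

This is Theorem 1 of [4], with uniqueness and monotonicity added and the error formula corrected. Section 4 shows that the correction is necessary.

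## 3. Proof of Theorem 1

Put $X_0=x$ and $F_0(\omega)=C\omega^{-2m}$. For real vectors $u=(u_0,\dots,u_n)$, $v=(v_0,\dots,v_n)$ and $\alpha\ge0$, define

$$\hat u(\omega)=\sum_{j=0}^nu_je^{2\pi i\omega X_j},\qquad \langle u,v\rangle_\alpha=\int_{-\infty}^\infty\operatorname{Re}\big[\hat u(\omega)\overline{\hat v(\omega)}\big]F_\alpha(\omega)\,d\omega. \tag{6}$$

Write $\|u\|_\alpha^2=\langle u,u\rangle_\alpha$. This quantity increases as $\alpha$ decreases and may be infinite at $\alpha=0$. For $\alpha>0$, the form (6) is the covariance of $\sum_ju_jf(X_j)$ and $\sum_jv_jf(X_j)$.

We use two subspaces of $\mathbb R^{n+1}$:

$$V=\{u:\ u_0=0\},\qquad B=\Big\{u:\ \sum_{j=0}^nu_jX_j^p=0,\ \ p=0,\dots,m-1\Big\}.$$

Exponentials with distinct frequencies are linearly independent, so $\|v\|_\alpha>0$ for all nonzero $v\in V$ and all $\alpha\ge0$.

**Lemma 1** *We have $\|u\|_0<\infty$ if and only if $u\in B$. For $u,v\in B$,*

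$$\langle u,v\rangle_0=c\sum_{j,k=0}^nu_jv_k|X_j-X_k|^{2m-1}. \tag{7}$$

*Proof.* The function $\hat u$ is bounded and analytic, so $|\hat u|^2\omega^{-2m}$ is integrable exactly when $\hat u$ vanishes to order at least $m$ at the origin. Since $\hat u^{(p)}(0)=(2\pi i)^p\sum_ju_jX_j^p$, this means that $u\in B$.

For $u,v\in B$, the even function

$$h(\omega)=\operatorname{Re}\big[\hat u(\omega)\overline{\hat v(\omega)}\big]=\sum_{j,k}u_jv_k\cos\big(2\pi\omega(X_j-X_k)\big)$$

vanishes to order at least $2m$ at the origin, and each of its derivatives is bounded. Integrate by parts $2m-1$ times. The boundary terms are $O(\omega)$ at zero and $O(1/\omega)$ at infinity, so

$$\langle u,v\rangle_0=2C\int_0^\infty\frac{h(\omega)}{\omega^{2m}}\,d\omega=\frac{2C}{(2m-1)!}\int_0^\infty\frac{h^{(2m-1)}(\omega)}{\omega}\,d\omega .$$

The derivative of order $2m-1$ of $\cos a\omega$ is $(-1)^ma^{2m-1}\sin a\omega$. Dirichlet's improper integral $\int_0^\infty\omega^{-1}\sin a\omega\,d\omega=\frac\pi2\operatorname{sign}a$ now gives (7). ∎

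**Step 1. The limits exist.** For $\alpha>0$ let

$$r^\alpha=\big(1,-K_\alpha(x,X_1),\dots,-K_\alpha(x,X_n)\big).$$

Equation (1) says that $\langle r^\alpha,v\rangle_\alpha=0$ for all $v\in V$. Hence $\sigma_\alpha=\|r^\alpha\|_\alpha$ is the minimum of $\|u\|_\alpha$ over all $u$ with $u_0=1$.

For $0<\beta<\alpha\le1$ we have $r^\beta-r^\alpha\in V$. Monotonicity and Pythagoras' theorem give

$$\boxed{\ \|r^\beta-r^\alpha\|_1^2\le\|r^\beta-r^\alpha\|_\alpha^2=\|r^\beta\|_\alpha^2-\sigma_\alpha^2\le\sigma_\beta^2-\sigma_\alpha^2.\ } \tag{8}$$

Thus $\sigma_\alpha$ increases as $\alpha\downarrow0$. It is also bounded. Indeed, $\sigma_\alpha\le\|u\|_\alpha\le\|u\|_0$ whenever $u_0=1$, and Lagrange's interpolation formula at $X_1,\dots,X_m$ provides such a vector $u$ in $B$.

So $\sigma_\alpha$ has a finite limit $\sigma_0$. Since $\|\cdot\|_1$ is a norm on $V$, (8) and Cauchy's criterion show that $r^\alpha$ has a limit

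$$r^0=\big(1,-K_0(x,X_1),\dots,-K_0(x,X_n)\big).$$

**Step 2. The limit is optimal.** By Fatou's lemma and the bound just used,

$$\|r^0\|_0\le\lim_{\alpha\downarrow0}\|r^\alpha\|_\alpha=\sigma_0\le\|u\|_0\qquad\text{whenever }u_0=1.$$

Hence $r^0$ minimizes $\|u\|_0$ subject to $u_0=1$, and the minimum is $\sigma_0<\infty$. Using Lemma 1 and varying $r^0$ along $V\cap B$, we get

$$r^0\in B,\qquad \sigma_0^2=\|r^0\|_0^2,\qquad \langle r^0,v\rangle_0=0\quad\text{for all }v\in V\cap B. \tag{9}$$

**Step 3. The equations.** The first relation in (9) is (4). By (7), the second is (5).

To obtain (3), let $D^s\in V$ be the coefficient vector of the divided difference at $X_s,\dots,X_{s+m}$, so that $d_s^{(m)}[t]=\sum_kD_k^s|X_k-t|^{2m-1}$. A divided difference of order $m$ annihilates polynomials of degree less than $m$, so $D^s\in B$. By (9) and (7),

$$0=\langle r^0,D^s\rangle_0=c\Big(d_s^{(m)}[x]-\sum_{k=1}^nK_0(x,X_k)\,d_s^{(m)}[X_k]\Big),$$

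which is (3).

For uniqueness, note that $\dim(V\cap B)=n-m$ by Vandermonde's determinant. The first nonzero coordinate of $D^s$ has index $s$, so $D^1,\dots,D^{n-m}$ form a basis of $V\cap B$. The difference $v$ of two solutions of (3)–(4) lies in $V\cap B$ and satisfies $\langle v,D^s\rangle_0=0$ for all $s$. Therefore $\|v\|_0=0$ and $v=0$. ∎

## 4. The interpolation error

The limit of the error is printed in [4] as

$$(-1)^{m+1}C\sum_{k=1}^nK_0(x,X_k)|x-X_k|^{2m-1}. \tag{10}$$

Up to a positive normalizing factor, this is the second term of (5). The first term cannot be dropped.

To see this, take $m=n=2$, $X_1=0$ and $X_2=1$. Then (4) forces the weights to be $1-x$ and $x$. Expression (10) equals $-C/8$ at $x=1/2$ and $6C$ at $x=2$, so no nonzero constant multiple of it is a mean square error. Formula (5) gives $\sigma_0^2(x)=\kappa x^2(1-x)^2/3$ for $x\in[0,1]$.

## 5. Smoothing splines

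We now identify the limit with the usual variational spline, and we allow noisy data

$$Y_k=f(X_k)+\varepsilon_k,\qquad k=1,\dots,n.$$

The $\varepsilon_k$ are centered Gaussian variables with variance $\tau^2\ge0$, independent of each other and of $f$. Let $\bar f_\alpha(x,Y)$ be the best estimate of $f(x)$, which is linear in $Y$.

**Theorem 2** *Let $X_1,\dots,X_n\in[0,1]$ be distinct, $n\ge m$ and $Y\in\mathbb R^n$. As $\alpha\downarrow0$, we have $\bar f_\alpha(x,Y)\to S(x)$ for every $x\in\mathbb R$, where $S$ is a natural spline of degree $2m-1$ with knots $X_k$. If $\tau>0$, its restriction to $[0,1]$ is the unique minimizer in the Sobolev space $W_2^m[0,1]$ of*

$$J(g)=\frac1{2\tau^2}\sum_{k=1}^n[Y_k-g(X_k)]^2+\frac1{2\kappa}\int_0^1[g^{(m)}(t)]^2\,dt.$$

*If $\tau=0$, the restriction is the unique minimizer of the integral subject to $g(X_k)=Y_k$, $k=1,\dots,n$.*

For $\tau>0$ this is Theorem 2 of [4]. There the Fourier normalization is not specified, and the factor before the integral is printed as $(2\pi)^{2m}/(2C)$. With the normalization of Section 2 it is $(2\pi)^{-2m}/(2C)$.

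*Proof.* Replace the form (6) by

$$[u,v]_\alpha=\langle u,v\rangle_\alpha+\tau^2\sum_{k=1}^nu_kv_k .$$

For $\alpha>0$ and $u_0=1$, we have $[u,u]_\alpha=\mathbf E\big[f(x)+\sum_{k\ge1}u_kY_k\big]^2$. The added quadratic form is finite, nonnegative, continuous and independent of $\alpha$, so Steps 1 and 2 apply unchanged. They give

$$\bar f_\alpha(x,Y)\to-\sum_{k=1}^nr^0_kY_k,$$

where $r^0\in B$, $r_0^0=1$ and $[r^0,v]_0=0$ for all $v\in V\cap B$.

What remains is the classical spline computation (compare [6]). Look for a polynomial $P$ of degree less than $m$ and a vector $b\in V\cap B$ such that

$$S(t)=P(t)+c\sum_{k=1}^nb_k|t-X_k|^{2m-1}$$

satisfies

$$S(X_k)+\tau^2b_k=Y_k,\qquad k=1,\dots,n. \tag{11}$$

These are $n$ linear equations in $m+(n-m)$ unknowns, and they do not involve $x$. By (7), any solution satisfies

$$[u,b]_0=u_0S(x)+\sum_{k=1}^nu_kY_k\qquad\text{for all }u\in B. \tag{12}$$

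If $Y=0$, the choice $u=b$ gives $b=0$. Then $P$ has $n\ge m$ zeros, so $P=0$. Hence (11) has a unique solution for every $Y$. The choice $u=r^0$ in (12) now shows that $\bar f_\alpha(x,Y)\to S(x)$.

Next, use $|y|^{2m-1}=2y_+^{2m-1}-y^{2m-1}$ and $b\in B$ to get, away from the knots,

$$S^{(m)}(t)=\frac{\kappa}{(m-1)!}\sum_{k=1}^nb_k(X_k-t)_+^{m-1},$$

where $y_+^0$ means $\mathbf 1\{y>0\}$. This vanishes outside $[\min_{k\ge1} X_k,\max_{k\ge1} X_k]$, so the spline $S$ is natural. For $g\in W_2^m[0,1]$, Taylor's formula at $0$ with integral remainder, together with $b\in B$, gives

$$\int_0^1S^{(m)}(t)\,g^{(m)}(t)\,dt=\kappa\sum_{k=1}^nb_k\,g(X_k). \tag{13}$$

If $\tau>0$, then (11) and (13) cancel the terms linear in $g$, and

$$J(S+g)-J(S)=\frac1{2\tau^2}\sum_{k=1}^ng(X_k)^2+\frac1{2\kappa}\int_0^1[g^{(m)}(t)]^2\,dt .$$

If $\tau=0$, then $S$ interpolates the data by (11). For $g$ vanishing at the nodes, (13) shows that passing from $S$ to $S+g$ increases the integral by $\int_0^1[g^{(m)}]^2$. In either case the increase is zero only if $g$ is a polynomial of degree less than $m$ with $n\ge m$ zeros, that is, only if $g=0$. ∎

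## 6. Conclusion

For $n\ge m$ distinct nodes, the convergence of the weights and of the error follows from inequality (8), with or without noise. Fatou's lemma and Dirichlet's integral then identify the limit. The proofs use only that the densities are even, positive and integrable, and that they increase to $C\omega^{-2m}$ as $\alpha\downarrow0$. Theorems 1 and 2 therefore hold for every such family, for example for the Matérn densities $C(\omega^2+\alpha^2)^{-m}$.
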